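# Minimax-Optimal Private Q-Learning for Fully Decentralized Networked Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents that learn a common Q-function over a network expose their data to anyone listening on the links. DP-*QD*-Learning, due to Qiao et al., counters this with decaying Laplace noise, but its guarantee covers one message and weakens geometrically with time. We give a decentralized algorithm that converges almost surely to the optimal Q-function and whose entire infinite transcript is ε-differentially private. The guarantee covers the Q-tables themselves and protects a whole time step: the state, the action and the rewards of all agents. We prove a finite-sample $(p,r)$-accuracy bound and a lower bound for all interactive protocols. They match in the sample size, horizon, network size and privacy budget, and differ only in whether a logarithm contains the number of actions. With $N$ agents and $k>2$ reward moments, the cost of having no trusted center grows like $N^{1/2-1/k}$ and then saturates. We also determine the rate for agents in separate environments, outside a polylogarithmic range of parameters.**

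***Index Terms*—Multi-agent Reinforcement Learning, Differential Privacy, Networked Systems, Minimax Rates**

## I. Introduction

In networked multi-agent reinforcement learning (MARL), each agent sees only its own reward, and the team seeks the optimal Q-function $Q^*$ for the average reward. *QD*-learning [2] achieves this by exchanging Q-values between neighbors. These values reveal the observations from which they were computed.

Qiao et al. [1] therefore add Laplace noise of scale $s_iq_i^t$, with $q_i<1$, to each transmitted value. Their theorems state consensus in mean square, $(p,r)$-accuracy, and privacy level $\max_i\delta/(s_iq_i^t)$ against a change of size $\delta$ in one value sent at time $t$. This level diverges, and it does not account for the other messages. The accuracy statement is asymptotic, since the sampling error is removed by letting $t\to\infty$, and no lower bound accompanies it.

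We ask how accurate decentralized agents can be when a single budget $\epsilon$ must cover everything they ever send. Suppose there are $S$ states and $A$ actions, the horizon is $H=1/(1-\gamma)$, and each state-action pair is visited $n$ times. Put $L=\log(16SA/p)$. Our contributions are as follows.

1) In the model of [1], we achieve $\epsilon$-privacy over the infinite horizon, almost sure convergence to $Q^*$, and $(p,r)$-accuracy with $r$ of order
$$\rho_{\rm sh}(L)=\min\Big\{H,\ \sqrt{\frac{H^3L}{n}}+\frac{H^2L}{n\epsilon}+H\sqrt{\frac{L}{n\epsilon}}\,\min\Big\{1,\frac{N+L}{n\epsilon}\Big\}^{\frac12-\frac1k}\Big\}.\tag{1}$$

2) For agents with independent private trajectories, put $\Lambda=\sqrt{L/N}+L/N$. We obtain the rate
$$\rho_{\rm sep}(L)=\min\Big\{H,\ \sqrt{\frac{H^3L}{Nn}}+\frac{H^2\Lambda}{n\epsilon}+H\Big(\frac{\Lambda}{n\epsilon}\Big)^{1-\frac1k}\Big\},\tag{2}$$
with an extra factor $\log^4(eH)$ only when $1<n\epsilon/(H\Lambda)<\log^4(eH)$.

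3) We prove that no private protocol improves on (1) or (2), with $\log(S/p)$ in place of $L$, by more than a constant factor. This holds with unrestricted interaction and for data collected along ordinary trajectories.

*Notation:* $\|\cdot\|$ is the maximum norm, and $[y]_\tau$ clips $y$ entrywise to $[-\tau,\tau]$. A *table* is a function of $x=(s,a)$. Adding $Lap(b)$ to a table means adding independent Laplace variables of scale $b$ to its entries. Throughout, $S,A\ge2$, $0<\epsilon\le1$ and $0<p\le1/16$. The letters $c,C$ denote positive absolute constants, and $C_k$ depends only on $k$.

## II. Related Works

### A. Networked Decentralized MARL

Kar, Moura and Poor [2] proved convergence of *QD*-learning. Lim and Lee [3] gave a sample bound for distributed Q-learning whose leading term scales as $H^6/r^2$. For agents with independent samples, Maity et al. [4] obtained error $\tilde O(H^{5/2}/\sqrt{Nn})$ on time-varying graphs, and Salgia and Chi [5] reached the optimal order, up to logarithms, with a server. None of these methods is private.

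The first term of (1) is the centralized minimax rate of Azar et al. [6]. Zurek and Chen [7] established it with sharp logarithms over the full accuracy range. We include a short proof of the version we need (Lemma 1) and do not claim that bound as new.

### B. Differential Privacy

Differential privacy (DP) was introduced in [8]. Convergence under a finite cumulative budget is known in distributed optimization [9]. Private federated TD learning is studied in [10], and private reward functions in planning in [11].

The closest finite-sample result we know is that of Qiao and Wang [12]. They use a trusted curator, protect whole episodes, and perturb transition counts, which gives a privacy term linear in $S$. The privacy terms in (1) and (2) are logarithmic in $S$ and need no curator. Lu et al. [13] show that the exploration noise of an episodic algorithm gives joint privacy. At constant confidence, the last term of (2) is $H$ times the known rate for private heavy-tailed means [14], [15]. We know of no earlier result giving the last term of (1), or either rate as a whole.

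We borrow several techniques. Perturbing a fixed-point equation adapts objective perturbation [16]. Our layered reward estimator is in the spirit of multilevel Monte Carlo [17]. Algorithm 2 combines monotone variance-reduced value iteration [18] with the binary tree mechanism [19], [20]. The lower bounds use a likelihood bound in the style of Karwa and Vadhan [21], and the product form of transcripts familiar from interactive local privacy [22].

## III. Preliminaries

### A. Networked Markov Decision Process

**Definition 1.** *In the **shared model** there is one path $(s_t,a_t)$. Given the past and $(s_t,a_t)=x$, the next state has law $P(\cdot|x)$ and the reward vector $(r_t^1,\dots,r_t^N)$ has a law depending only on $x$. Agent $i$ observes the path and its own rewards. A record is a tuple $(s_t,a_t,r_t^1,\dots,r_t^N)$.*

*In the **separate model** each agent alone observes its own such process. These processes are independent, with a common kernel $P$ and agent-specific reward laws. A record is a tuple $(s_t^i,a_t^i,r_t^i)$.*

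The shared model is the one analyzed in [1], [2]. Let $m$ be the number of environments, so $m=1$ or $m=N$. Actions come from behavior policies that do not depend on the messages.

Let $Q(R,P)$ solve $Q=R+\gamma P\max_aQ$. Let $\bar R(x)$ be the mean reward at $x$, averaged over the agents. The target is $Q^*=Q(\bar R,P)$. By contraction,
$$\|Q(R,P)-Q(R',P)\|\le H\|R-R'\|.\tag{3}$$

### B. Differential Privacy

In a *protocol*, each message is drawn from a law determined by the sender's observations and the earlier messages. Thus agents have private coins but no shared secret key. The *transcript* consists of all messages, and every Q-table that an agent adopts counts as a message.

**Definition 2.** *A protocol is $\epsilon$-DP if, for any data sets $\mathcal D,\mathcal D'$ differing arbitrarily in one record and any measurable set $O$ of transcripts, $\mathbb P(O|\mathcal D)\le e^\epsilon\,\mathbb P(O|\mathcal D')$. An output $Q$ is $(p,r)$-accurate if $\mathbb P(\|Q-Q^*\|>r)\le p$.*

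Adjacency is defined here on the raw observations, whereas [1] defines it on the Q-values at one instant.

We use three standard facts. First, shifting the center of a $Lap(b)$ table by $\delta$ in $\ell_1$ norm changes its log-density by at most $\delta/b$. Second, the mean $\bar\eta$ of $M$ independent $Lap(b)$ variables satisfies
$$\mathbb P\Big(|\bar\eta|>3b\big(\sqrt{z/M}+z/M\big)\Big)\le2e^{-z}.\tag{4}$$
This is Chernoff's bound with $\mathbb Ee^{\theta\eta/b}\le e^{2\theta^2}$ at $\theta=\min\{1/2,\sqrt{z/M}\}$. Third, let $\bar X$ be the mean of $M$ independent variables in $[-\tau,\tau]$ with second moments at most $\sigma^2$. Bernstein's inequality gives
$$\mathbb P\Big(|\bar X-\mathbb E\bar X|>\sigma\sqrt{2z/M}+\tau z/M\Big)\le2e^{-z}.\tag{5}$$

## IV. Differentially Private Layered Q-Learning

We keep the moment and connectivity assumptions of [1], with the rewards rescaled.

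**Assumption IV.1.** *For a known $k>2$, every reward satisfies $\mathbb E[|r^i|^k\mid x]\le1$.*

**Assumption IV.2.** *The communication graph is independent of the data and connected at every time step.*

A relayed message reaches at least one new agent per step. Hence a *broadcast round*, in which every agent's message reaches all agents, takes $N-1$ steps of neighbor communication. Relaying reveals nothing further.

The algorithm works on a *window* of consecutive transitions. For each $x$, each agent lists the reward and next state from its first $n$ visits to $x$ in the window. Short lists are padded with reward $0$ and a fixed state. The window is *covered* if no padding is needed. Let $\hat P_i$ be agent $i$'s empirical kernel and $\hat P$ the average of these kernels. In the shared model they all coincide.

**Proposition IV.3.** *(a) Changing one record changes the lists of each agent in that environment, as multisets, by at most three single-entry replacements in total.*

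*(b) On a covered window, the lists agree with ideal lists of the following kind. For each $x$, the next states are i.i.d. from $P(\cdot|x)$, the reward vectors are i.i.d. from their law at $x$, and different environments are independent.*

*Proof.* (a) Record $t$ supplies the next state of transition $t-1$, which accounts for one replacement. It also supplies the pair and the reward of transition $t$. If the pair is unchanged, this is at most one more replacement. Otherwise the old list may lose this entry and gain a later visit or a pad, and the new list may gain it and lose its last entry.

(b) Complete short lists with fresh draws in place of pads. Visit times are stopping times, so each entry has the required law given the earlier entries. □

For the shared model, we split each reward into layers by magnitude. Higher layers have larger sensitivity but smaller means, so we let fewer agents report them. Put $M_0=\min\{n\epsilon,N+L\}$ and $\tau_{-1}=0$. For each $j\ge0$ such that $M_j:=2^{-j}M_0\ge L$, define
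$$\tau_j=\Big(\frac{n\epsilon}{M_j}\Big)^{1/k},\qquad f_j(r)=[r]_{\tau_j}-[r]_{\tau_{j-1}},$$
$$N_j=\min\{N,\lceil M_j\rceil\},\qquad b_j=\frac{24(j+1)^2N_j\tau_j}{n\epsilon}.$$

**Algorithm 1** (shared model, one window)

1. If $n\epsilon<12HL$, adopt the zero table and stop.
2. Each agent broadcasts a uniform random ticket in $[0,1]$. Committee $j$ consists of the $N_j$ agents with the smallest tickets.
3. For each $j$, each member of committee $j$ averages $f_j$ over the rewards in each of its lists, adds $Lap(b_j)$, and broadcasts the resulting table.
4. Every agent averages the tables within each committee, sums over $j$, and clips to $[-1,1]$. Call the result $\tilde R$.
5. The agent with the smallest ticket draws a table $\eta\sim Lap(24H/(n\epsilon))$. It broadcasts the unique solution $Q$ of
$$Q=\tilde R+\eta+\gamma\hat PV_Q,\qquad V_Q(s)=[\max_aQ(s,a)]_H.\tag{6}$$
6. Every agent adopts $[Q]_H$.

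Algorithm 2, for the separate model, is given in Section X.

In *continual operation*, the agents start from the zero table and proceed in stages $u=1,2,\dots$. For a parameter $\mu>0$, stage $u$ collects a fresh window of $\lceil2^u/\mu\rceil$ transitions. It then runs the algorithm with $n=2^u$, $p=1/(16u^2)$ and the same $\epsilon$. Different windows share no record.

## V. Theoretical Results

Assumptions IV.1 and IV.2 are in force throughout.

### A. Convergence Analysis

**Theorem V.1 (Almost sure convergence).** *In either model, suppose each state-action process is an irreducible Markov chain whose stationary probabilities exceed $\mu$. In continual operation all agents hold the same table $Q_t$, and*
$$\|Q_t-Q^*\|=O\big(\sqrt{\log\log t/t}\big)\quad\text{almost surely}.$$
*Moreover, $\mathbb E\|Q_t-Q^*\|^2\to0$.*

*Proof.* The agents agree because they apply the same function to the same broadcasts. With the other parameters fixed, stage $u$ uses $O(u)$ broadcast rounds, so it ends at time $\Theta(2^u)$. By the ergodic theorem, almost surely all but finitely many windows are covered.

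In stage $u$ we have $L=O(\log u)$, so both (1) and (2) are $O(\sqrt{2^{-u}\log u})$. The failure probabilities are summable. Theorem V.2 below and the Borel–Cantelli lemma now give the rate. The last claim follows because $\|Q_t\|\le H$. □

### B. The $(p,r)$-accuracy Analysis

The next two lemmas concern the ideal lists of Proposition IV.3(b). They are proved in Sections VII and VIII. Put $\alpha=1/2-1/k$.

**Lemma 1.** *With probability at least $1-2SAe^{-L}$,*
$$\|Q(\bar R,\hat P)-Q^*\|\le6\sqrt{H^3L/(mn)}.$$

**Lemma 2.** *If Algorithm 1 passes Step 1, then with probability at least $1-12SAe^{-L}$,*
$$\|\tilde R-\bar R\|\le C\alpha^{-4}\Big(\sqrt{\frac Ln}+\sqrt{\frac L{n\epsilon}}\Big(\frac{M_0}{n\epsilon}\Big)^{\alpha}\Big).$$

**Theorem V.2 (The $(p,r)$-accuracy).** *The adopted table $Q$ satisfies*
$$\mathbb P\big(\text{the window is covered and }\|Q-Q^*\|>r\big)\le p$$
*with the following radii.*

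*(a) For Algorithm 1, $r=C_k\,\rho_{\rm sh}(L)$.*

*(b) For Algorithm 2, $r=C\rho_{\rm sep}(L)$, multiplied by $\log^4(eH)$ if $1<n\epsilon/(H\Lambda)<\log^4(eH)$.*

*Proof.* We prove (a) here and (b) in Section X. The error never exceeds $2H$. If Step 1 stops the algorithm, then $\rho_{\rm sh}(L)\ge H/12$ and we are done.

Otherwise put $\hat Q=Q(\tilde R,\hat P)$. Since $\|\hat Q\|\le H$, this table solves (6) with $\eta=0$. By contraction, the solution of (6) is within $H\|\eta\|$ of $\hat Q$. Except with probability $SAe^{-L}$, this is at most $24H^2L/(n\epsilon)$. By (3),
$$\|\hat Q-Q^*\|\le H\|\tilde R-\bar R\|+\|Q(\bar R,\hat P)-Q^*\|.\tag{7}$$
Apply Lemmas 1 and 2, and note that the final clipping cannot increase the error. The total failure probability is at most $15SAe^{-L}\le p$. □

For the converse, let $\mathfrak M$ be the class of problems satisfying Assumption IV.1 whose state-action processes are ergodic Markov chains with stationary probabilities at least $1/(2SA)$ and mixing time at most $3H$.

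**Theorem V.3 (Lower bound).** *Let $\gamma\ge1/2$, $n=T/(SA)\ge H$ and $L_0=\log(S/p)$. Suppose an $\epsilon$-DP protocol observes $T$ transitions per environment, exchanges any finite number of messages, and is $(p,r)$-accurate on all of $\mathfrak M$. Then $r\ge c\rho_{\rm sh}(L_0)$ in the shared model, and $r\ge c\rho_{\rm sep}(L_0)$ in the separate model.*

The proof is in Section IX.

**Corollary V.4 (Minimax radius).** *Let $\gamma\ge1/2$, $n=T/(SA)\ge H$ and $\log A=O(\log(S/p))$. In the shared model, the optimal radius of $\epsilon$-DP protocols on $\mathfrak M$ is $\Theta_k(\rho_{\rm sh}(L))$. In the separate model with $n\ge CH\log(NSA/p)$, it is $\Theta(\rho_{\rm sep}(L))$, up to the exceptional factor in Theorem V.2(b).*

*Proof.* We use [23, Lemma 8]. Consider an ergodic chain on $d$ points with least stationary probability $\mu$ and mixing time $t_{\rm mix}$. If $T\ge Ct_{\rm mix}\mu^{-1}\log(d/\delta)$, then with probability at least $1-\delta$ the chain visits every point at least $T\mu/2$ times in $T$ steps.

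Thus, for $n\ge CH\log(mSA/p)$, the window is covered at level $\lfloor n/4\rfloor$ with probability at least $1-p/2$. Apply Theorem V.2 with $\lfloor n/4\rfloor$ and $p/2$. For smaller $n$ in the shared model, $\rho_{\rm sh}(L)\ge cH$ and the zero table suffices. Theorem V.3 gives the converse. □

**Remark 1.** If $\epsilon\ge1-\gamma$ and $n\ge HL/\epsilon^2$, the first term dominates (1) for every $N$. Privacy and decentralization together then cost only a constant factor. In general, a trusted center could average the rewards first and attain (1) with $N=1$. The dependence of (1) on $N$ is therefore the price of having no center.

**Remark 2.** Suppose the shared path is public and only the rewards need protection. Each agent can then compute $Q(\tilde R,\hat P)$ itself, and Step 1 need only test $n\epsilon<L$. The middle term of (1) disappears. Each window can also end as soon as it is covered, so almost sure convergence requires only that every pair be visited infinitely often, as in [1].

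### C. Privacy Analysis

**Theorem V.5.** *Algorithms 1 and 2 are $\epsilon$-DP on all data sets, covered or not. In continual operation, the entire infinite transcript is $\epsilon$-DP.*

*Proof.* Fix a transcript of Algorithm 1 and compare its densities under adjacent data sets. The tickets do not depend on the data.

Since $|f_j|\le\tau_j$, Proposition IV.3(a) shows that each table of layer $j$ has $\ell_1$ sensitivity at most $6\tau_j/n$. Step 3 therefore changes the log-density by at most
$$\sum_j\frac{6N_j\tau_j}{nb_j}=\sum_j\frac{\epsilon}{4(j+1)^2}\le\frac\epsilon2.$$

In Step 5, the table $\tilde R$ is fixed by the transcript. The map $\Phi(Q)=Q-\tilde R-\gamma\hat PV_Q$ is piecewise affine, and it is a bijection by the contraction principle. Outside finitely many hyperplanes, $Q\mapsto V_Q$ has a derivative $D$ whose rows are zero or coordinate vectors. This matrix does not depend on the data. Writing $\psi$ for the density of $\eta$, the broadcast table has density
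$$\psi(\Phi(Q))\,|\det(I-\gamma\hat PD)|.$$

Replace one next state $s'$ by $s''$ in the list for $x$. Then $\Phi(Q)$ changes only in coordinate $x$, and by at most $2H/n$. So $\log\psi(\Phi(Q))$ changes by at most $\epsilon/12$. By the matrix determinant lemma, the determinant is multiplied by
$$1-\frac\gamma n(e_{s''}-e_{s'})^\top D(I-\gamma\hat PD)^{-1}e_x.$$
The matrix $\hat PD$ is substochastic, so the entries of $D(I-\gamma\hat PD)^{-1}$ lie in $[0,H]$. By Step 1, the factor has modulus at most $1+H/n\le e^{\epsilon/12}$. Three replacements thus cost at most $\epsilon/2$, and Algorithm 1 is $\epsilon$-DP. Algorithm 2 is treated in Section X.

In continual operation, the stages are independent given the data, and a record affects at most one stage. The same bound therefore holds for the infinite product of their laws. □

## VI. Conclusion

One fixed privacy budget suffices for networked agents to learn $Q^*$ exactly in the limit, and (1) and (2) describe the best finite-sample accuracy. Three gaps remain. The lower bounds omit $A$ from the logarithm, the constant $C_k$ diverges as $k\downarrow2$, and the separate model has a polylogarithmic exceptional range.

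Unlike the recursion in [1], our algorithms store an empirical model and relay messages. They protect individual time steps and do not hide an agent's long-run mean reward. We report no experiments.

## VII. Proof of Lemma 1

Replace $\bar R$ by $R=(\bar R+1)/2\in[0,1]$, which halves the error. Write $Q=Q(R,P)$ and $V=\max_aQ\in[0,H]$. Put $\lambda=\sqrt{L/(Hmn)}$. We must show that $\|Q(R,\hat P)-Q\|\le3\lambda H^2$. This is trivial unless $\lambda H\le1/2$, which we now assume.

For $\theta=\pm\lambda$, let $\phi_\theta(v)=\theta^{-1}\log(1+\theta v)$, an increasing function on $[0,H]$. For each $x$, the product of $(1+\theta V(s'))/(1+\theta PV(x))$ over the $mn$ sampled next states has mean one. By Markov's inequality and a union bound, except with probability $2SAe^{-L}$,
$$\hat P\phi_\lambda(V)\le\phi_\lambda(PV)+\lambda H,\qquad \hat P\phi_{-\lambda}(V)\ge\phi_{-\lambda}(PV)-\lambda H.$$

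The function $\phi_\lambda$ is concave, vanishes at $0$, and has derivative at least $1-\lambda H$. Hence
$$R+\gamma\phi_\lambda(PV)\le R+\phi_\lambda(\gamma PV)\le\phi_\lambda(Q)+\lambda H.$$
Let $\hat{\mathcal Y}$ be the Bellman operator of $(R,\hat P)$. Since $\max_a\phi_\lambda(Q)=\phi_\lambda(V)$, we obtain $\hat{\mathcal Y}\phi_\lambda(Q)\le\phi_\lambda(Q)+2\lambda H$. Iterating this monotone operator gives
$$Q(R,\hat P)\le\phi_\lambda(Q)+2\lambda H^2\le Q+2\lambda H^2.$$

The function $\phi_{-\lambda}$ is convex, vanishes at $0$, and has derivative at most $1+2\lambda H$. The same steps give $\hat{\mathcal Y}\phi_{-\lambda}(Q)\ge\phi_{-\lambda}(Q)-3\lambda H$. Hence $Q(R,\hat P)\ge\phi_{-\lambda}(Q)-3\lambda H^2\ge Q-3\lambda H^2$. □

## VIII. Proof of Lemma 2

Put $y_j=M_j/(n\epsilon)\le2^{-j}$, so that $\tau_j=y_j^{-1/k}$. Define
$$\zeta_j=\sqrt{\frac L{n\epsilon}}\,y_j^\alpha=y_j^{1/2+\alpha}\sqrt{\frac L{M_j}}=\frac{\tau_j\sqrt{M_jL}}{n\epsilon}.$$
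Then $\zeta_j=2^{-\alpha j}\zeta_0$.

We have $|f_j(r)|\le|r|\mathbf 1\{|r|>\tau_{j-1}\}$. For $j\ge1$, Assumption IV.1 therefore gives
$$\mathbb E|f_j(r^i)|\le\tau_{j-1}^{1-k}\le2y_j^{1/2+\alpha},\qquad \mathbb Ef_j(r^i)^2\le\tau_{j-1}^{2-k}\le2\cdot4^{-\alpha j}.\tag{8}$$
For $j=0$ the final second-moment bound still holds. The final first-moment bound holds whenever $N_0<N$, because then $M_0=n\epsilon$ and $y_0=1$.

Fix $x$ and $j$, and let $z=(j+1)L$. The committee's average report differs from $N^{-1}\sum_i\mathbb Ef_j(r^i)$ by three errors. Each bound below fails with probability at most $2e^{-z}$.

*Choice of committee.* This error is zero if $N_j=N$. Otherwise the committee is a uniform sample of $N_j\ge M_j$ agents. Hoeffding's inequality holds for sampling without replacement [24], so by (8) the error is at most
$$4y_j^{1/2+\alpha}\sqrt{z/(2M_j)}\le3(j+1)\zeta_j.$$

*Sampling of rewards.* Condition on the tickets. The committee averages of $f_j(r^i)$ at the $n$ visits are i.i.d. and bounded by $\tau_j$. By convexity they obey the second-moment bound in (8), however the agents' rewards are correlated. Since $L\le M_j$ and $\epsilon\le1$, inequality (5) bounds this error by
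$$2^{1-\alpha j}\sqrt{z/n}+\tau_jz/n\le(j+1)\big(2^{1-\alpha j}\sqrt{L/n}+\zeta_j\big).$$

*Noise.* By (4) and $N_j\le2M_j$, this error is at most
$$72(j+1)^3\tau_j\frac{\sqrt{N_jL}+L}{n\epsilon}\le180(j+1)^3\zeta_j.$$

The layers sum to $[r]_{\tau_{j^*}}$, where the last index $j^*$ satisfies $M_{j^*}<2L$. The clipping bias is thus at most $\tau_{j^*}^{1-k}=y_{j^*}^{1/2+\alpha}\le\sqrt2\,\zeta_0$.

Now sum the errors, using $\sum_j(j+1)^32^{-\alpha j}\le C\alpha^{-4}$. Clipping to $[-1,1]$ cannot increase the total. The failure probabilities sum to at most $6SA\sum_je^{-(j+1)L}\le12SAe^{-L}$. □

## IX. Proof of Theorem V.3

### A. Two information bounds

Label the states $0,\dots,S-1$, and put $D_u(Q)=\max_aQ(u,a)-\max_aQ(0,a)$. We use hypotheses $s=0,\dots,S-1$, each a prior on $\mathfrak M$. Let $\Pi_s$ be the law of the transcript under hypothesis $s$.

Say that the hypotheses have *gap* $G$ if there is a number $d$ with the following property. Under each hypothesis $s$, with probability at least $1-p$, we have $D_u(Q^*)\le d$ for all $u\notin\{0,s\}$, and also $D_s(Q^*)\ge d+G$ if $s\ne0$.

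**Lemma 3.** *If the gap is $G$ and $\mathrm{KL}(\Pi_s\|\Pi_0)\le L_0/5$ for all $s$, then $r\ge G/4$.*

*Proof.* Suppose $r<G/4$. Let $E_s$ be the event that the output satisfies $\{u\ge1:D_u(Q)>d+G/2\}=\{s\}\setminus\{0\}$. These events are disjoint, and $\Pi_s(E_s)\ge1-2p\ge7/8$. So some $s\ge1$ has $\Pi_0(E_s)\le2p/(S-1)\le4p/S$. Since $L_0\ge\log32$, data processing gives
$$\mathrm{KL}(\Pi_s\|\Pi_0)\ge\tfrac78(L_0-\log4)-\log2>L_0/5,$$
a contradiction. □

**Lemma 4.** *Let an $\epsilon$-DP protocol be run by parties whose inputs $X_i$ range over finite sets, every combination of inputs being a data set. Then the transcript $\omega$ has density $\prod_ih_i(\omega,X_i)$, with positive factors, relative to a fixed measure.*

*Suppose the inputs are independent, with laws $\nu_i$ under $\Pi$ and $\nu_i'$ under $\Pi'$. Put $\ell_i=\int h_i\,d\nu_i\big/\int h_i\,d\nu_i'$. Then*
$$\mathrm{KL}(\Pi\|\Pi')=\sum_i\mathbb E_\Pi\log\ell_i,\qquad \mathbb E_\Pi\log\ell_i\le\mathbb E_\Pi\frac{(\ell_i-1)^2}{\ell_i}.$$

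*Proof.* Take each message's conditional density relative to the average of its conditional laws over the sender's inputs. Multiply these densities and group them by sender. Privacy makes all transcript laws mutually absolutely continuous, so we may restrict to the set where every factor is positive.

Then $d\Pi/d\Pi'=\prod_i\ell_i$, which gives the identity. Next, $\ell_i^{-1}d\Pi$ is the transcript law when only $\nu_i$ is replaced by $\nu_i'$. Hence $\mathbb E_\Pi\ell_i^{-1}=1$. The inequality follows from $\log\ell+\ell^{-1}-1\le(\ell-1)^2/\ell$. □

We first apply this with one party per environment. Suppose some variable has the same law under hypotheses $s$ and $0$, and that given this variable the records are independent and finitely valued under both. Let $w_i$ be the sum, over the records of environment $i$, of the total variation distances between their two conditional laws. Put $\Lambda_0=\sqrt{L_0/m}+L_0/m$. We claim that
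$$\max_i\mathbb Ew_i^2\le(5n\Delta)^2\ \text{ and }\ \Delta\le\frac{\Lambda_0}{200n\epsilon}\quad\Longrightarrow\quad \mathrm{KL}(\Pi_s\|\Pi_0)\le\frac{L_0}5.\tag{9}$$

To see this, condition on that variable and integrate $h_i$ over all records but one. By privacy, the resulting function varies by a factor of at most $e^\epsilon$. Changing the law of the remaining record by $\delta$ in total variation therefore changes the integral by a factor of at most $1+(e^\epsilon-1)\delta\le e^{2\epsilon\delta}$. Changing the laws one at a time gives $|\log\ell_i|\le\kappa_i:=2\epsilon w_i$.

When $\kappa_i\le1$, we have $(\ell_i-1)^2/\ell_i\le2\cosh\kappa_i-2\le2\kappa_i^2$. So each term in Lemma 4 is at most $\min\{\kappa_i,2\kappa_i^2\}$, whatever the value of $\kappa_i$. Removing the conditioning by convexity gives
$$\mathrm{KL}(\Pi_s\|\Pi_0)\le m\min\{y,2y^2\},\qquad y=10\epsilon n\Delta\le\Lambda_0/20.$$
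This is at most $L_0/50$ if $L_0\le m$, and at most $L_0/10$ otherwise. This proves (9).

### B. The hard problems

Let $q=1/H\le1/2$. Put $\pi(0)=1/2$ and $\pi(s)=1/(2(S-1))$ for $s\ge1$, and define
$$P_0(\cdot|s,a)=(1-q)\delta_s+q\pi.$$
Actions are uniform and the initial state has law $\pi$. In every problem below, the state process is the stationary chain with kernel $P_0$. This chain contracts total variation by $1-q$ per step, so it meets the conditions defining $\mathfrak M$. Put $\beta=1-\gamma(1-q)\le2/H$.

Fix $s\ge1$. In one environment, let $X$ count the visits to $s$, let $X_1$ count the visits to $(s,1)$, and let $F$ count the transitions $s\to0$. Then
$$\mathbb EX\le nA,\qquad\mathbb EX_1\le n,\qquad\mathbb EF\le nA/(2H).$$
We have $P_0^l(s|s)\le(1-q)^l+\pi(s)$ and $P_0^l(s|0)\le\pi(s)$. Expanding the squares and using $nA\ge2H$ gives
$$\begin{aligned}\mathbb EX^2&\le2HnA+(nA)^2\le2(nA)^2,\\ \mathbb EX_1^2&\le A^{-2}\mathbb EX^2+n\le3n^2,\\ \mathbb EF^2&\le\mathbb EF+(\mathbb EF)^2\le(nA)^2/(2H^2).\end{aligned}\tag{10}$$

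It suffices to bound $r$ below by a constant times each of the three terms of the rate, capped at $H$.

*Step 1: the sampling term.* Let every reward be $\mathbf 1\{s_t\ne0\}$, and let $\Delta\le q/4$. Hypothesis $0$ uses $P_0$. Hypothesis $s$ alters $P_0$ only at state $s$: action $1$ moves mass $\Delta$ from next state $0$ to next state $s$, and action $2$ does the reverse. The two changes cancel under uniform actions.

The Bellman equations give $\beta D_u(Q^*)=1$ at each unaltered state $u\ge1$. At the altered state they give $\beta D_s(Q^*)=1+\gamma\Delta|D_s(Q^*)|$. The gap is therefore at least $\gamma\Delta/\beta^2\ge\Delta H^2/8$.

Each altered row has $\chi^2$-divergence at most $\Delta^2(2H+2)\le3H\Delta^2$ from $P_0$. The two rows are used at most $2n$ times per environment in expectation. By data processing, $\mathrm{KL}(\Pi_s\|\Pi_0)\le6mnH\Delta^2$. Take $\Delta=\min\{q/4,\sqrt{L_0/(30mnH)}\}$. Lemma 3 gives
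$$r\ge c\min\{H,\sqrt{H^3L_0/(mn)}\}.$$

*Step 2: private transitions.* Use the same hypotheses and condition on all the states. The actions are then independent. Under hypothesis $0$ they are uniform. Under hypothesis $s$, the law of $a_t$ differs from uniform only if $s_t=s$ and $s_{t+1}\in\{0,s\}$. In that case the total variation distance is $\Delta/(AP_0(s_{t+1}|s))$.

Hence $w_i\le(2\Delta/A)(HF+X)$, and (10) gives $\mathbb Ew_i^2\le(5n\Delta)^2$. Take $\Delta=\min\{q/4,\Lambda_0/(200n\epsilon)\}$. By (9) and Lemma 3,
$$r\ge c\min\{H,H^2\Lambda_0/(n\epsilon)\}.$$
This is the second term of both rates, since $\Lambda_0\ge L_0$ when $m=1$.

*Step 3: private rewards.* Use the kernel $P_0$, with all rewards zero under hypothesis $0$. Under hypothesis $s$, each visit to $(s,1)$ independently, with probability $\Delta$, pays $\Delta^{-1/k}$ to all agents in that environment. Assumption IV.1 holds, and the gap is $\Delta^{1-1/k}/\beta$.

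Condition on all states and actions. Then $w_i=\Delta X_1$, so (9) and (10) apply with $\Delta=\min\{1,\Lambda_0/(200n\epsilon)\}$. We obtain
$$r\ge cH\min\{1,\Lambda_0/(n\epsilon)\}^{1-1/k}.$$
This completes the separate model. It also gives the third term of $\rho_{\rm sh}(L_0)$ if $N<128L_0$ or $n\epsilon<L_0$.

*Step 4: the cost of decentralization.* It remains to treat the shared model with $N\ge128L_0$ and $n\epsilon\ge L_0$. Put
$$\Delta=\min\Big\{1,\frac N{160n\epsilon}\Big\},\qquad\theta=\sqrt{\frac{L_0}{5n\epsilon\Delta}}.$$
Then $\theta\le1/2$ and $N\theta^2\ge32L_0$.

Use the kernel $P_0$, and index the problems by signs $v_{i,u}\in\{\pm1\}$ for agents $i$ and states $u\ge1$. Each time step is independently *active* with probability $\Delta$. At an active visit to $(u,1)$, agent $i$ receives $v_{i,u}\Delta^{-1/k}$. All other rewards are zero. Under hypothesis $0$ the signs are independent and unbiased. Hypothesis $s$ differs only in that each $v_{i,s}$ has mean $\theta$.

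With $\bar v_u=N^{-1}\sum_iv_{i,u}$, we have $\beta D_u(Q^*)=\Delta^{1-1/k}\max\{\bar v_u,0\}$. By Hoeffding's inequality, a one-sided deviation of $\bar v_u$ by $\theta/4$ has probability at most $e^{-N\theta^2/32}\le p/S$. The gap is therefore at least $\theta\Delta^{1-1/k}/(2\beta)$.

Condition on the path, the active times, and the signs at states other than $s$. Apply Lemma 4 with the $N$ agents as parties and the signs $v_{i,s}$ as inputs. Let $W$ be the number of active visits to $(s,1)$.

Any two sign vectors give data sets that differ in at most $W$ records, however many signs differ. For a given transcript, compare the vector that maximizes every factor $h_i$ with the vector that minimizes every factor. Privacy gives, almost everywhere,
$$\sum_i|\lambda_i|\le\epsilon W,\qquad\text{where }\lambda_i=\log\frac{h_i(\omega,+1)}{h_i(\omega,-1)}.$$
Here $\ell_i=1+\theta\tanh(\lambda_i/2)\ge1/2$. By Lemma 4, the conditional divergence is at most
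$$2\theta^2\,\mathbb E\sum_i\tanh^2(\lambda_i/2)\le\theta^2\,\mathbb E\sum_i|\lambda_i|\le\theta^2\epsilon W.$$
Since $\mathbb EW\le n\Delta$, we get $\mathrm{KL}(\Pi_s\|\Pi_0)\le L_0/5$. Lemma 3 gives
$$r\ge cH\theta\Delta^{1-1/k}=cH\sqrt{\frac{L_0}{5n\epsilon}}\,\Delta^{\alpha}.$$
Finally, $\Delta\ge c\min\{1,(N+L_0)/(n\epsilon)\}$, which yields the third term of $\rho_{\rm sh}(L_0)$. □

## X. The Algorithm for Separate Environments

In the separate model no agent knows $\hat P$, so no agent can solve (6) locally. The agents instead run a value iteration that is forced to be monotone. Its increments then have bounded total variation at every state, which bounds the sensitivity of all the iterations together.

In $\mathrm{Query}(V,b)$, each agent broadcasts $\hat P_iV+Lap(b)$, and the result is the average of these tables.

Let $K=2^{g-1}$ be the least power of two that is at least $2H$, so $g\le3\log(eH)$. For $1\le l\le K$, obtain $l^-$ by clearing the lowest nonzero binary digit of $l$. Intervals $(l^-,l]$ of equal length are disjoint, so each integer lies in at most $g$ of these intervals. Also, iterating $l\mapsto l^-$ reaches $0$ in at most $g$ steps.

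**Algorithm 2** (separate model, one window)

1. Put $Z=n\epsilon/(576H\Lambda)$. Let $J$ be the largest positive integer with $2^J+g^3J^2\le Z$. If there is none, adopt the zero table and stop.
2. Put $\tau=(n\epsilon/\Lambda)^{1/k}$. Each agent averages $[r]_\tau$ over each of its lists, adds $Lap(12\tau/(n\epsilon))$, and broadcasts the table. Let $\tilde R$ be the average of these tables, clipped to $[-1,1]$.
3. Set $U\equiv-H$. For each phase $j=0,\dots,J-1$:
   - Put $B=2^{1-j}H$, $\xi=B/(8H)$, $w=J-j$ and $b=\xi/(6w\Lambda)$.
   - Set $U_0=U$ and $Y_0=\mathrm{Query}(U_0,b)$.
   - For $l=1,\dots,K$, set
$$U_l=\min\Big\{\max\big\{U_{l-1},\ \max_a(\tilde R+\gamma Y_{l-1})-\xi\big\},\ U_0+B,\ H\Big\},$$
$$Y_l=Y_{l^-}+\mathrm{Query}(U_l-U_{l^-},\,b/g^2).$$
   - Set $U=U_K$.
4. Every agent adopts $[\tilde R+\gamma Y_K]_H$.

*Proof of Theorem V.5 for Algorithm 2.* A record belongs to a single agent. Its table in Step 2 has sensitivity at most $6\tau/n$, which costs $\epsilon/2$.

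Fix the transcript, and with it all the vectors $U_l$. For every transcript, each phase satisfies
$$-H\le U_0\le U_1\le\dots\le U_K\le\min\{U_0+B,H\}.$$
Therefore $\sum_l|U_l(s)-U_{l^-}(s)|\le gB$ at every state $s$.

One replacement in a list shifts the first query of the phase by at most $2H/n$ in $\ell_1$ norm. It shifts the other $K$ queries by at most $2gB/n$ in total. With three replacements, phase $j$ changes the log-density by at most
$$\frac{6H}{nb}+\frac{6g^3B}{nb}=\frac{H\Lambda}n\big(144\cdot2^jw+288g^3w\big).$$
Since $\sum_{w\ge1}w2^{-w}=2$, the sum over the phases is at most $288(2^J+g^3J^2)H\Lambda/n\le\epsilon/2$. □

*Proof of Theorem V.2(b).* The error is at most $2H$. This proves the claim when $n\epsilon<H\Lambda\log^4(eH)$, and also when $Z$ is below any fixed absolute constant.

In the remaining case $g^3\le CZ^{3/4}$ and $Z$ is large. So $\lfloor\log_2(Z/2)\rfloor$ satisfies the condition in Step 1, and $2^J\ge Z/4$. We work with the ideal lists.

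The reward estimate has bias at most $\tau^{1-k}=\tau\Lambda/(n\epsilon)$. Apply (4) and (5), and use $L/N\le\Lambda$. Except with probability $4SAe^{-L}$,
$$\|\tilde R-\bar R\|\le\sqrt{2L/(Nn)}+38\big(\Lambda/(n\epsilon)\big)^{1-1/k}.\tag{11}$$

Next apply (4) with $z=wL$ to the first query of each phase, and with $z=wgL$ to the other queries. Their averaged noises are then at most $\xi/2$ and $\xi/(2g)$, respectively. The failure probability is at most
$$2SA\sum_{w\ge1}\big(e^{-wL}+Ke^{-wgL}\big)\le8SAe^{-L}.$$
Outside this event, telescoping gives $\|Y_l-\hat PU_l\|\le\xi$ for every $l$ in every phase.

Let $\hat Q=Q(\tilde R,\hat P)$, $\hat V=\max_a\hat Q$ and $\mathcal TU=\max_a(\tilde R+\gamma\hat PU)$. We claim that each phase starts with $\hat V-B\le U_0\le\hat V$. This holds in phase $0$.

Suppose it holds in a given phase. The candidate $\max_a(\tilde R+\gamma Y_{l-1})-\xi$ lies between $\mathcal TU_{l-1}-2\xi$ and $\mathcal TU_{l-1}$. By induction on $l$, we have $U_l\le\hat V$, the two caps have no effect, and
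$$\|\hat V-U_l\|\le\gamma\|\hat V-U_{l-1}\|+2\xi.$$
Hence $\|\hat V-U_K\|\le e^{-2}B+2H\xi\le B/2$, which proves the claim for the next phase.

In the last phase this gives
$$\|\tilde R+\gamma Y_K-\hat Q\|\le B/2+\xi\le4H2^{-J}\le16H/Z=CH^2\Lambda/(n\epsilon).$$
Combine this with (7), (11) and Lemma 1. The total failure probability is at most $14SAe^{-L}\le p$. □
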